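\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\block}[1]{\medskip\noindent{\large\bfseries #1}\par\smallskip}
\newcommand{\step}[1]{\par\medskip\noindent{\sffamily #1}\par\noindent}

\title{Which Asymptotic Pro-cyclicality Curves Are Possible\\ for Value-at-Risk and Expected Shortfall?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
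\noindent
Br\"autigam and Kratz measure the pro-cyclicality of a historical risk estimator by the long-window correlation between its look-forward log-ratio and realized volatility. They state that this correlation is never positive for augmented GARCH processes. As the confidence level varies, it traces one curve for Value-at-Risk (VaR) and one for Expected Shortfall (ES). Which pairs of curves can occur?

We answer this, up to uniform approximation, on any compact interval of levels in $(1/2,1)$. For stationary mixing losses with positive VaR, under standard regularity conditions, one rule holds: wherever the VaR curve is the larger in modulus, the ES curve cannot move towards it as the level increases. Conversely, every continuous pair with values in $[-1/\sqrt2,1/\sqrt2]$ that obeys this rule is a limit of the curves of augmented GARCH processes of growing order. These processes share one specially built innovation law and satisfy all the assumptions of Br\"autigam and Kratz. In particular, their sign statement fails, and both curves can be arbitrarily close to $+1/\sqrt2$. With Gaussian innovations, augmented GARCH processes still approximate every continuous VaR curve within these bounds, and more general models with nearly constant volatility approximate every pair obeying the rule.

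\bigskip\noindent\emph{AMS classification}: 60F05; 60G10; 62H20; 62P05
\end{abstract}

\tableofcontents

\section{Introduction and Notation}

Capital requirements are commonly based on a Value-at-Risk (VaR) or an Expected Shortfall (ES) computed from a window of past losses. Such a figure is called pro-cyclical if it tends to be too high after a turbulent window and too low after a calm one. Br\"autigam, Dacorogna and Kratz \cite{BDK} quantified this by correlating realized volatility with the log-ratio of next year's estimate to the current one. They found a negative value for each of eleven stock indices.

The corresponding theory rests on joint limit theorems for sample quantiles and dispersion estimators. These are available for iid samples \cite{BKiid}, augmented GARCH processes \cite{BKgarch} and functionals of mixing processes \cite{BKmix}. The work closest to ours is that of Br\"autigam and Kratz \cite{BK} (see also \cite{BK23}), who obtain the long-window limit of the correlation. Theorems 3 and 4 of \cite{BK} express it first as $-\sgn(\zeta)\varrho/\sqrt2$ and then as $-|\varrho|/\sqrt2$. Here $\zeta$ is the risk measure and $\varrho$ is the asymptotic correlation between the risk and dispersion estimators. The authors conclude that pro-cyclicality is always present. They then compare risk measures by plotting the limit against the confidence level for iid Gaussian and Student losses.

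The second expression is not derived in their proofs. For VaR and iid data, the sign of $\varrho$ is that of an explicit combination of truncated moments \cite[Theorem 1]{BKiid}, and skewness can reverse it. For dependent data, $\varrho$ is given by infinite series, and we know of no published description of its possible values. This leaves several questions open. Does the sign survive if the innovations are symmetric, or Gaussian? Is ES more pro-cyclical than VaR, as most of the plots suggest? Does any feature of these plots hold throughout the augmented GARCH family?

We determine all continuous pairs of VaR and ES curves that this family can approximate uniformly, on a compact interval of levels in $(1/2,1)$ where VaR is positive. Besides the bound $1/\sqrt2$, there is exactly one constraint, a monotonicity rule linking the two curves (Theorem~\ref{th:main}). It restricts neither their signs, nor their order, nor the shape of either curve alone.

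Our examples contain rare, long episodes that dominate the long-run covariances while barely changing the marginal law. This sensitivity of long-run variances is well known \cite{Faust,Poetscher}. We also use the classical fact that a random rescaling multiplies a Pareto tail by a constant (see e.g.\ \cite{Breiman}). The new task is to prescribe the effect of the episodes at all levels at once, although they can do nothing but rescale the innovations.

The rest of this section fixes the framework. Section~\ref{sec:results} states the results, Section~\ref{sec:appl} draws consequences and gives an explicit example, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\block{Notation}
Throughout, we fix an interval of levels $I=[a,b]$, with $1/2<a<b<1$, and an integer $R\ge1$. The letter $r$ denotes an integer in $\{1,\dots,R\}$. The losses form a strictly stationary process $X=(X_t)_{t\in\mathbb Z}$ with marginal distribution function $F_X$, quantile function $q_X$ and mean $\mu$. We write $x_+=\max(x,0)$, $\delta_s$ for the unit mass at $s$, and $\Phi$ for the standard normal distribution function. For non-zero vectors, $\cos(A,B)=A\cdot B/(|A||B|)$. Smooth means $C^\infty$. For functions $\varphi,\psi$, put
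\[
T_n\varphi=\frac1{\sqrt n}\sum_{t=1}^n\big(\varphi(X_t)-\E\varphi(X_t)\big),\qquad
\langle\varphi,\psi\rangle_X=\lim_{n\to\infty}\Cov(T_n\varphi,T_n\psi),\qquad
\|\varphi\|_X^2=\langle\varphi,\varphi\rangle_X,
\]
whenever the limits exist.

\block{Models}
An augmented GARCH($P,Q$) process \cite{Duan} has the form $X_t=\sigma_t\epsilon_t$, with iid innovations $\epsilon_t$ of mean 0 and variance 1, and
\[
\Lambda(\sigma_t^2)=\sum_{i=1}^Pg_i(\epsilon_{t-i})+\sum_{j=1}^Qc_j(\epsilon_{t-j})\Lambda(\sigma_{t-j}^2).
\]
In \cite{BK}, $\Lambda$ is a power or the logarithm. Our examples within this family are of the simple type
\begin{equation}\label{eq:model}
X_t=\sigma_t\epsilon_t,\qquad \log\sigma_t^2=\sum_{i=1}^Pg_i(\epsilon_{t-i}),\qquad g_i\ge0\text{ bounded}.
\end{equation}
Such a process is finitely dependent. It therefore satisfies the geometric strong mixing condition of \cite[Theorem 4]{BK}, as well as the conditions (Lee), $(A)$ and $(L_r)$ imposed there on the coefficients. The other assumptions of that theorem, at every level and for every $r\le R$, follow from (H1) for VaR and from (H1)--(H2) for ES:
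\begin{itemize}
\item[(H1)] $\epsilon_0$ has a finite moment of some order larger than $2R$, and $X_0$ has a smooth positive density.
\item[(H2)] The distribution functions of $(X_0,X_k)$, $k\ge1$, have second partial derivatives that are locally bounded, uniformly in $k$.
\end{itemize}
We call an innovation law \emph{standard} if it is symmetric, with variance 1, a smooth positive density and a finite moment of some order larger than $2R$. For standard innovations, (H1) holds whenever $\sigma_t$ is a function of past innovations and is bounded away from $0$ and $\infty$.

\block{Risk and Dispersion Estimators}
As in \cite{BK}, we use the estimators
\[
q_n(p)=X_{(\lceil np\rceil)},\qquad
\widehat{\mathrm{ES}}_n(p)=\frac{\sum_{t=1}^nX_t\mathbf 1_{(X_t\ge q_n(p))}}{n-[np]+1},\qquad
\hat m_{n,r}=\frac1n\sum_{t=1}^n|X_t-\bar X_n|^r,
\]
where $X_{(k)}$ is the $k$-th order statistic and $[\,\cdot\,]$ the nearest integer. The cases $r=1,2$ give the mean absolute deviation (MAD) and the variance. Up to positive factors and additive constants, the three influence functions are $u_{q_X(p)}$, $w_{q_X(p)}$ and $h_r$, where
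\[
u_x(y)=\mathbf 1_{(y>x)},\qquad w_x(y)=(y-x)_+,\qquad
h_r(y)=|y-\mu|^r-ry\,\E\big[|X_0-\mu|^{r-1}\sgn(X_0-\mu)\big].
\]
If $X_0$ is symmetric about $0$, then $h_r(y)=|y|^r$.

\block{The Pro-cyclicality Curves}
For $p\in I$, define
\begin{equation}\label{eq:curves}
v_{X,r}(p)=\frac{\langle u_{q_X(p)},h_r\rangle_X}{\|u_{q_X(p)}\|_X\|h_r\|_X},\qquad
e_{X,r}(p)=\frac{\langle w_{q_X(p)},h_r\rangle_X}{\|w_{q_X(p)}\|_X\|h_r\|_X}.
\end{equation}
Compute a risk estimate $\zeta_n$ and $\hat m_{n,r}$ on one window of length $n$, and the same risk estimate $\zeta_n^+$ on the next window. The quantity studied in \cite{BK} is the correlation $\mathcal C$ of the normal limit law of $(\log|\zeta_n^+/\zeta_n|,\hat m_{n,r})$, after centring and scaling. When $q_X(p)>0$, the first of the two expressions recalled above reads
\begin{equation}\label{eq:C}
\mathcal C_{\rm VaR}(p)=-v_{X,r}(p)/\sqrt2,\qquad \mathcal C_{\rm ES}(p)=-e_{X,r}(p)/\sqrt2.
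\end{equation}
Lemma~\ref{lem:clt} checks \eqref{eq:C} for all our examples. Thus positive values in \eqref{eq:curves} mean pro-cyclicality, and negative values mean counter-cyclicality.

We call $X$ \emph{$r$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $q_X(a)>0$, and $F_X$ is continuous at each point of $[q_X(a),q_X(b)]$ and strictly increasing there.
\item[(R2)] $X$ is strongly mixing with summable coefficients, and $\E|X_0|^{2r}<\infty$.
\item[(R3)] For each $p\in I$, the limits in \eqref{eq:curves} exist and are finite, and the denominators are positive.
\end{itemize}
This includes every process to which Theorem 3 or 4 of \cite{BK} applies, for VaR and ES at all levels in $I$, provided that VaR is positive and the limiting variances are non-zero.

\section{Results on the Range of Pro-cyclicality}\label{sec:results}

\subsection{Considering general stationary models}\label{ssec:general}

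We begin with a lower bound on the pro-cyclicality of ES that requires no volatility model.

\begin{theorem}\label{th:bound}
Let $X$ be $r$-regular, $a\le p<p'\le b$ and $c\in\R$.
\begin{itemize}
\item[(i)] If $e_{X,r}(p')\ge c$ and $v_{X,r}\ge|c|$ on $[p,p']$, then $e_{X,r}(p)\ge c$.
\item[(ii)] If $e_{X,r}(p')\le c$ and $v_{X,r}\le-|c|$ on $[p,p']$, then $e_{X,r}(p)\le c$.
\end{itemize}
\end{theorem}

The choice $c=e_{X,r}(p')$ suggests the following definition.

\begin{definition}
A pair $(v,e)$ of continuous functions from a compact interval to $[-1,1]$ is \emph{admissible} if $e$ is non-increasing on every interval on which $v>|e|$, and non-decreasing on every interval on which $v<-|e|$.
\end{definition}

\subsection{Considering augmented GARCH models}\label{ssec:garch}

Our main result says that admissibility is the only constraint.

\begin{theorem}\label{th:main}
There is a standard innovation law $F$, depending only on $I$ and $R$, such that the following are equivalent for continuous functions $v,e:I\to[-1,1]$.
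\begin{itemize}
\item[(a)] The pair $(v,e)$ is admissible.
\item[(b)] For some $r\le R$, the pair $(v,e)$ is a uniform limit of pairs $(v_{X,r},e_{X,r})$ of $r$-regular processes.
\item[(c)] For every $\eta>0$, there is a process \eqref{eq:model} with innovation law $F$ and smooth $g_i$, satisfying (H1)--(H2) and $r$-regular for all $r\le R$, such that
\[
\max_{r\le R}\ \sup_{p\in I}\big(|v_{X,r}(p)-v(p)|+|e_{X,r}(p)-e(p)|\big)<\eta.
\]
\end{itemize}
\end{theorem}

The law $F$ is a perturbation of a law with Pareto tails. If only VaR is considered, the innovation law can be given in advance.

\begin{theorem}\label{th:var}
Fix any standard innovation law, for instance the Gaussian law or a normalized Student law with more than $2R$ degrees of freedom. For every continuous $v:I\to[-1,1]$ and every $\eta>0$, there is a process \eqref{eq:model} with this innovation law, satisfying (H1), such that $|v_{X,r}-v|<\eta$ on $I$ for all $r\le R$.
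\end{theorem}

\begin{remark}
Serial dependence is essential. For iid losses and $p<p'$, the two exceedance indicators have correlation $c=\sqrt{p(1-p')/(p'(1-p))}$. By Cauchy--Schwarz, $|v_{X,r}(p)-v_{X,r}(p')|^2\le2-2c$. Hence the VaR curves of iid models form an equicontinuous family.
\end{remark}

\subsection{Considering Gaussian models with nearly constant volatility}\label{ssec:gauss}

For $\beta\in(0,1)$, let $\mathcal G_\beta$ be the class of processes $X_t=\sigma_t\epsilon_t$ with standard normal innovations, where $\sigma_t\in[1-\beta,1+\beta]$ is a fixed measurable function of finitely many past innovations. These need not be augmented GARCH processes. They show that heavy tails and large changes of volatility are not needed, and they also let us compare dispersion measures.

\begin{theorem}\label{th:gauss}
Let $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] Every admissible pair on $I$ is a uniform limit of pairs $(v_{X,r},e_{X,r})$ with $X\in\mathcal G_\beta$, simultaneously for all $r\le R$.
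\item[(ii)] A continuous map $\mathbf v:I\to\R^R$ is a uniform limit of maps $(v_{X,1},\dots,v_{X,R})^T$, with $X\in\mathcal G_\beta$, if and only if there is a correlation matrix $\Sigma$, independent of $p$, such that
\begin{equation}\label{eq:ellipsoid}
\Sigma-\mathbf v(p)\mathbf v(p)^T\ \text{ is positive semidefinite for all }p\in I.
\end{equation}
The condition remains necessary if $X$ ranges over all stationary processes for which these curves are defined.
\end{itemize}
\end{theorem}

\section{Application}\label{sec:appl}

\subsection{Comparing risk and dispersion measures}

\paragraph{Sign and order.} Constant pairs are admissible. So, at any level $p\in(1/2,1)$, the pairs $(\mathcal C_{\rm VaR}(p),\mathcal C_{\rm ES}(p))$ of the processes covered by \cite[Theorem 4]{BK} are dense in $[-1/\sqrt2,1/\sqrt2]^2$. The last equality of that theorem, which introduces the absolute value, is therefore false, even for symmetric innovations. Neither risk measure is always more pro-cyclical than the other.

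The two other estimators in \cite{BK} are an average of sample quantiles, for ES, and a sample quantile at a transformed level, for the expectile. Suppose that the levels they use lie in $I$, and that $v_{X,r}\le-(1-\eta)<0$ on $I$. Their influence functions have the form $\psi=\sum_i\lambda_iu_{x_i}$ with $\lambda_i>0$, so
\[
\langle\psi,h_r\rangle_X/\|h_r\|_X\le-(1-\eta)\sum_i\lambda_i\|u_{x_i}\|_X\le-(1-\eta)\|\psi\|_X.
\]
Thus all four estimators can be almost maximally counter-cyclical in the same model.

\paragraph{Shape.} Every continuous pair with $|v|\le|e|\le1$ is admissible, so either curve alone can approximate any continuous shape. What does hold in general is this: on an interval where both curves are continuous and positive and VaR is the more pro-cyclical, the pro-cyclicality of ES cannot increase. This agrees with the Gaussian plots of \cite{BK}, in which VaR overtakes ES in the far tail, after the pro-cyclicality of ES has peaked.

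\paragraph{Dispersion measure.} In Theorem~\ref{th:gauss}(ii), take $R=2$, $\Sigma_{12}=-1$ and $\mathbf v=(1,-1)^T$. The same VaR estimator is then almost maximally pro-cyclical when judged by the MAD, and almost maximally counter-cyclical when judged by the variance.

\subsection{A Gaussian example at the level 99\%}

Take Gaussian innovations and a baseline volatility of 1. Let an innovation falling in a set of probability about $L^{-3/2}$ start an episode of $L$ days. The episode multiplies the volatility by $100$ on one day in a hundred, and by $1/2$ on the other days. After rescaling, this is a process \eqref{eq:model}. Put $x=\Phi^{-1}(0.99)\approx2.326$. On average over an episode, the expectations of $u_x$, $w_x$ and $h_r$ change by
\begin{align*}
0.01\,\Prob(100\epsilon_0>x)+0.99\,\Prob(\epsilon_0>2x)-0.01&<-0.004,\\
0.01\,\E(100\epsilon_0-x)_++0.99\,\E(\epsilon_0/2-x)_+-\E(\epsilon_0-x)_+&>0.38,\\
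(0.01\cdot100^r+0.99\cdot2^{-r}-1)\,\E|\epsilon_0|^r&>0.
\end{align*}
An episode thus raises realized volatility and ES but lowers the number of exceedances. Proposition~\ref{prop:episodes}, with $m=1$ and a short interval of levels around $0.99$, gives
\[
\mathcal C_{\rm VaR}(0.99)\to+1/\sqrt2,\qquad \mathcal C_{\rm ES}(0.99)\to-1/\sqrt2\qquad(L\to\infty)
\]
for every $r$.

\section{Conclusion}\label{sec:concl}

Up to uniform approximation on $I$, the continuous pairs of VaR and ES curves generated by regular augmented GARCH processes are exactly the admissible ones. Passing to all regular stationary processes adds none. A theorem that fixes the sign of pro-cyclicality, or ranks the two risk measures, must therefore use more structure than \cite{BK} assumes.

These results concern the asymptotic measure of \cite{BK}: the window length tends to infinity first, and the order of the model grows with the required accuracy. Windows much shorter than $L^{3/2}$ usually contain no episode. The examples therefore do not contradict the empirical findings of \cite{BDK}. We have not determined whether every admissible pair can be approximated by augmented GARCH processes with Gaussian innovations.

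\appendix
\section*{APPENDIX}
Appendix~\ref{app:aux} contains the limit theory for our examples and a geometric lemma. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:results}.

\section{Auxiliary Results}\label{app:aux}

\subsection{The limiting correlation}

The first lemma is the argument of \cite{BK}. We include it because the class $\mathcal G_\beta$ is not covered there.

\begin{lemma}\label{lem:clt}
Let $X_t=\sigma_t\epsilon_t$ have standard innovations, where $\sigma_t$ is a fixed function of finitely many past innovations, bounded away from $0$ and $\infty$. Then each identity in \eqref{eq:C} holds whenever its right-hand side is defined.
\end{lemma}

\begin{proof}
The process is finitely dependent and almost surely has no ties. Its density $f_X$ is smooth, positive and symmetric, so $x=q_X(p)>0$. The Bahadur representation for finitely dependent sequences \cite{Sen} and the representation of centred moments for ergodic sequences with summable autocovariances \cite[Proposition 8]{BKgarch} give
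\[
\sqrt n\,(q_n(p)-x)=T_nu_x/f_X(x)+o_P(1),\qquad \sqrt n\,(\hat m_{n,r}-\E|X_0|^r)=T_nh_r+o_P(1).
\]
As in \cite{RU}, consider the convex function $y\mapsto y+\sum_t(X_t-y)_+/(n(1-p))$. It is minimal at $q_n(p)$, where it equals $\widehat{\mathrm{ES}}_n(p)+O_P(1/n)$. Its slope at $x$ is $O_P(n^{-1/2})$, so its values at $x$ and $q_n(p)$ differ by $O_P(1/n)$. Hence $\sqrt n\,(\widehat{\mathrm{ES}}_n(p)-\mathrm{ES}(p))=T_nw_x/(1-p)+o_P(1)$.

By the central limit theorem for finitely dependent sequences, the normalized risk and dispersion estimates on the two windows converge to independent copies $(Z,H)$ and $(Z^+,H^+)$ of a normal pair. By the Delta method, $\mathcal C$ is the correlation of $(Z^+-Z)/\zeta$ with $H$, where $\zeta>0$ is the risk measure. This is $-\mathrm{Cor}(Z,H)/\sqrt2$.
\end{proof}

\subsection{Processes with rare episodes}

Fix standard innovations, a measurable function $G:\R^2\to(0,\infty)$ with $G(y,s)\le C\exp|s|$, and finitely supported probability measures $\nu_1,\dots,\nu_m$ on $\R$. For each large integer $L$, choose smooth functions $\chi_1,\dots,\chi_m:\R\to[0,1]$ with disjoint compact supports and
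\[
(1-1/L)L^{-3/2}\le\Prob(\chi_j(\epsilon_0)=1)\le\Prob(\chi_j(\epsilon_0)>0)\le L^{-3/2}.
\]
Choose also points $s_{ij}$, $2\le i\le L+1$, in the support of $\nu_j$, whose empirical distribution tends to $\nu_j$ as $L\to\infty$. Define
\begin{equation}\label{eq:episodes}
\gamma_i=\sum_{j=1}^ms_{ij}\chi_j,\qquad S_t=\sum_{i=2}^{L+1}\gamma_i(\epsilon_{t-i}),\qquad X_t^L=G(\epsilon_{t-1},S_t)\,\epsilon_t.
\end{equation}
Let $q_0$ be the quantile function of the \emph{baseline} $G(\epsilon_{-1},0)\epsilon_0$. The \emph{response} of a function $\varphi$ is the vector $D\varphi\in\R^m$ with coordinates
\[
D_j\varphi=\int\big(\Psi(s)-\Psi(0)\big)\,\nu_j(ds),\qquad\text{where }\Psi(s)=\E\,\varphi\big(G(\epsilon_{-1},s)\epsilon_0\big).
\]
The laws involved are continuous. Hence $x\mapsto Dw_x$ is $C^1$, with derivative $-Du_x$.

\begin{proposition}\label{prop:episodes}
Suppose that $Dh_r\ne0$, where $h_r(y)=|y|^r$. As $L\to\infty$,
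\[
v_{X^L,r}(p)\to\cos(Du_{q_0(p)},Dh_r),\qquad e_{X^L,r}(p)\to\cos(Dw_{q_0(p)},Dh_r).
\]
Each convergence holds uniformly on $I$, provided that the first argument of the corresponding cosine does not vanish on $I$. In that case the denominator in \eqref{eq:curves} is positive on $I$ for large $L$.
\end{proposition}

\begin{proof}
We first compute the long-run covariances and then evaluate them at the quantiles.

\step{Step 1: Long-run covariances}
We claim that, uniformly over measurable $\varphi,\psi$ bounded in modulus by $1+|y|^R$,
\begin{equation}\label{eq:lrc}
L^{-1/2}\langle\varphi,\psi\rangle_{X^L}\to D\varphi\cdot D\psi.
\end{equation}
By polarization we may take $\psi=\varphi$. The constants below depend on neither $\varphi$ nor $L$. Let $N_t$ count the indices $i\in\{2,\dots,L+1\}$ with $\sum_j\chi_j(\epsilon_{t-i})>0$. It is binomial with success probability $\pi\le mL^{-3/2}$. For fixed $c>0$, we therefore have $\E\exp(cN_t)=O(1)$ and
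\begin{equation}\label{eq:overlap}
\E\big[\exp(cN_t)\mathbf 1_{(N_t\ge2)}\big]\le\binom L2\pi^2\exp(2c)\,\E\exp(cN_t)=O(1/L).
\end{equation}
Moreover, $|S_t|\le CN_t$ and $|\Psi(s)|\le C\exp(R|s|)$. With $k_i=\Psi\circ\gamma_i-\Psi(0)$, write
\[
\varphi(X_t^L)=\Psi(0)+U_t+M_t+\Delta_t,
\]
where
\[
U_t=\sum_{i=2}^{L+1}k_i(\epsilon_{t-i}),\qquad M_t=\varphi(X_t^L)-\Psi(S_t),\qquad \Delta_t=\Psi(S_t)-\Psi(0)-U_t.
\]

The variable $M_t$ has conditional mean zero given $(\epsilon_s)_{s\le t-2}$, and $\E M_t^2\le\E\varphi(X_t^L)^2=O(1)$. Its autocovariances vanish beyond lag 1, so its long-run variance is $O(1)$.

The variable $\Delta_t$ vanishes when $N_t\le1$, and $|\Delta_t|\le C\exp(CN_t)$. By \eqref{eq:overlap}, $\E\Delta_t^2=O(1/L)$. This sequence is $(L-1)$-dependent, so its long-run variance is at most $2L\,\E\Delta_t^2=O(1)$.

The long-run variance of $U_t$ equals $\Var(\sum_ik_i(\epsilon_0))$. The function $\sum_ik_i$ is $O(L)$ everywhere and vanishes where all the $\chi_j$ vanish. On $\{\chi_j=1\}$ it equals $L(D_j\varphi+o(1))$. Its second moment is therefore $L^{1/2}(|D\varphi|^2+o(1))$, and its mean is $O(L^{-1/2})$. The triangle inequality for long-run standard deviations now gives \eqref{eq:lrc}.

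\step{Step 2: Quantiles}
Both $X_0^L$ and the baseline are symmetric, with continuous, strictly increasing distribution functions. They differ with probability at most $mL^{-1/2}$. Hence $q_{X^L}\to q_0$ uniformly on $I$. The functions $h_r$, $u_x$ and $w_x$, $x>0$, are covered by \eqref{eq:lrc}, and $Du_x$ and $Dw_x$ are continuous in $x$. The proposition follows.
\end{proof}

\subsection{Admissible pairs and space curves}

Proposition~\ref{prop:episodes} reduces the problem to geometry. We need a curve whose position and velocity make prescribed angles with a fixed direction.

\begin{lemma}\label{lem:curve}
Let $(v,e)$ be admissible on a compact interval $J$, let $d\in\R^3$ be a unit vector, and let $\eta>0$. There is a smooth map $B:J\to\R^3$, with $B$ and $B'$ nowhere zero, such that
\[
|\cos(-B',d)-v|<\eta\quad\text{and}\quad|\cos(B,d)-e|<\eta\qquad\text{on }J.
\]
\end{lemma}

\begin{proof}
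Multiplying $v$ and $e$ by a common constant slightly below 1 preserves admissibility, so we may assume $|v|,|e|<1$. The map $t\mapsto t/\sqrt{1-t^2}$ is odd and increasing, and its inverse is 1-Lipschitz. Let $y$ and $z$ be the images of $v$ and $e$ under this map, extended continuously by constants outside $J$. Then $z$ is non-increasing on each interval where $y>|z|$, and non-decreasing on each interval where $y<-|z|$. Since $\eta$ is arbitrary, it suffices to obtain errors below $3\eta$.

\step{Step 1: Smoothing}
The sets $K_\pm=\{x\in J:\pm y(x)\ge|z(x)|+\eta\}$ are compact and disjoint. A sufficiently fine mollification of $z$ is within $\eta/2$ of $z$, with derivative $\le0$ on $K_+$ and $\ge0$ on $K_-$. Add a small positive multiple of a smooth function whose derivative is $-1$ on $K_+$ and $1$ on $K_-$. We obtain a smooth $\tilde z$ with $|\tilde z-z|<\eta$ on $J$, $\tilde z'<0$ on $K_+$, and $\tilde z'>0$ on $K_-$.

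\step{Step 2: Choice of two coefficients}
At each point of $J$, there is a pair $(\lambda,\omega)\in(0,\infty)\times(-1,1)$ such that
\begin{equation}\label{eq:control}
|\omega\tilde z-\lambda\tilde z'-y|<3\eta.
\end{equation}
On $K_+\cup K_-$, take $\omega=0$ and $\lambda=-y/\tilde z'$. Elsewhere $|y|<|\tilde z|+2\eta$, so we can choose $\omega$ with $|\omega\tilde z-y|<2\eta$, and then take $\lambda$ small. Each choice remains valid in a neighbourhood of the point, and at each point the valid choices form a convex set. A partition of unity therefore gives smooth functions $\lambda>0$ and $\omega\in(-1,1)$ satisfying \eqref{eq:control} on $J$. Put $\tilde y=\omega\tilde z-\lambda\tilde z'$.

\step{Step 3: The curve}
Identify $\R^3$ isometrically with $\R\times\mathbb C$, so that $d=(1,0)$. Let $Z$ be a non-zero solution of the linear equation
\[
Z'=-\lambda^{-1}\big(\omega+\mathrm i\sqrt{1-\omega^2}\big)Z.
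\]
Then $Z$ never vanishes, $|Z'|=|Z|/\lambda$ and $|Z|'=-\omega|Z|/\lambda$. For $B=(\tilde z|Z|,Z)$, this gives $-B'=(\tilde y|Z'|,-Z')$. Consequently,
\[
\cos(B,d)=\frac{\tilde z}{\sqrt{1+\tilde z^2}},\qquad \cos(-B',d)=\frac{\tilde y}{\sqrt{1+\tilde y^2}}.
\]
These are within $\eta$ of $e$ and within $3\eta$ of $v$, respectively.
\end{proof}

The conclusion of the lemma is preserved by small perturbations of $d$, by small $C^1$ perturbations of $B$, and by multiplying $B$ by any positive constant.

\section{Proofs of Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proofs of Subsection~\ref{ssec:general}}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Let $x=q_X(p)$ and $y=q_X(p')$. Since $w_x-w_y=\int_x^yu_z\,dz$, we have
\[
T_nw_x-T_nw_y=\int_x^yT_nu_z\,dz.
\]
The covariance of $u_z(X_0)$ and $u_z(X_k)$ is bounded in modulus by the $k$-th mixing coefficient. So $\Var(T_nu_z)$ is bounded uniformly in $n$ and $z$. Fubini's theorem, Minkowski's integral inequality and dominated convergence give
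\[
\langle w_x,h_r\rangle_X=\langle w_y,h_r\rangle_X+\int_x^y\langle u_z,h_r\rangle_X\,dz,\qquad
\big|\,\|w_x\|_X-\|w_y\|_X\big|\le\int_x^y\|u_z\|_X\,dz.
\]
By (R1), each $z\in[x,y]$ is the quantile of a level in $[p,p']$. Under the assumptions of (i), it follows that
\[
\frac{\langle w_x,h_r\rangle_X}{\|h_r\|_X}\ge c\,\|w_y\|_X+|c|\int_x^y\|u_z\|_X\,dz\ge c\,\|w_x\|_X.
\]
This proves (i). For (ii), replace $h_r$ by $-h_r$ and $c$ by $-c$.
\end{proof}

\subsection{Proofs of Subsection~\ref{ssec:garch}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (c) implies (b). Step 1 shows that (b) implies (a). The other steps construct $F$ and show that (a) implies (c).

\step{Step 1: Necessity}
Let $(v_k,e_k)$ be the curves of $r$-regular processes, converging uniformly to $(v,e)$. Suppose that $v(p_0)>|e(p_0)|$. Then $p_0$ has an interval neighbourhood $N$ in $I$ with $\inf_Nv>\sup_N|e|$. For large $k$, the same inequality holds for $(v_k,e_k)$. For $p<p'$ in $N$, Theorem~\ref{th:bound}(i) with $c=e_k(p')$ gives $e_k(p)\ge e_k(p')$. Thus $e$ is non-increasing on $N$. A function that is locally non-increasing on an interval is non-increasing on it. The case $v<-|e|$ follows in the same way from Theorem~\ref{th:bound}(ii).

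\step{Step 2: The innovation law}
We store a dense family of curves far out in a Pareto tail. An episode of low volatility will bring one of them into the range of the quantiles.

Put $\alpha=2R+2$. Choose a standard density $f_0$ whose upper tail equals $c_0x^{-\alpha}$ for $x\ge x_0>0$, with $c_0x_0^{-\alpha}>1-a$. To do so, give a Pareto tail on $[1,\infty)$ a mass in $(1-a,1/2)$, complete it to a smooth, positive, symmetric density, and rescale. Let $q_0$ be its quantile function and $J=q_0(I)$. Then $q_0(a)>x_0$. Fix $x_1>q_0(b)$ and set
\[
K=\frac{x_1}{x_0}>1,\qquad \rho=\frac{q_0(a)}{x_0}>1,\qquad \theta_k=\frac{\rho^\alpha-1}{\rho^\alpha-K^{-k\alpha}}\in(0,1),\quad k\ge1.
\]
These weights satisfy
\begin{equation}\label{eq:balance}
\theta_kK^{-k\alpha}+(1-\theta_k)\rho^\alpha=1,\qquad \lim_{k\to\infty}(1-\theta_k)=\rho^{-\alpha}.
\end{equation}

Take smooth maps $B_\ell=(b_{3\ell-2},b_{3\ell-1},b_{3\ell})$, $\ell\ge1$, with compact support in $(x_0,x_1)$ and integral zero, such that every element of $C^1(J,\R^3)$ is a subsequential limit of their restrictions to $J$. For example, list each triple of polynomials with rational coefficients infinitely often, cut it off outside $J$, and correct its integral outside $J$. For numbers $\tau_\ell>0$, put $a_k=\tau_{\lceil k/3\rceil}/\theta_k$ and
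\[
f(x)=f_0(x)+\sum_{k\ge1}a_kK^{-k}\,b_k''(|x|/K^k).
\]
The $k$-th term is supported in $\{K^kx_0<|x|<K^{k+1}x_0\}$. These sets are disjoint and lie outside $[-x_1,x_1]$. We can therefore choose the $\tau_\ell$ so small that $f_0/2\le f\le3f_0/2$. Since $\int b_k''=0$ and $\int x^2b_k''(x)\,dx=2\int b_k=0$, the function $f$ is a standard density. Its distribution function $F$ agrees with that of $f_0$ on $[-x_1,x_1]$, so its quantiles on $I$ are still given by $q_0$.

Let $\Pi(x)=\int(y-x)_+f(y)\,dy$ and $\Pi_0(x)=c_0x^{1-\alpha}/(\alpha-1)$. Two integrations by parts give
\begin{equation}\label{eq:Pi}
\Pi(x)=\Pi_0(x)+\sum_{k\ge1}a_kK^kb_k(x/K^k),\qquad x\ge x_0.
\end{equation}

\step{Step 3: The responses}
Fix $\ell$. In \eqref{eq:episodes}, use the innovation law $F$, the function $G(y,s)=\exp(s)$, and the three measures
\begin{equation}\label{eq:nu}
\nu_k=\theta_k\,\delta_{-k\log K}+(1-\theta_k)\,\delta_{\log\rho},\qquad k=3\ell-2,\ 3\ell-1,\ 3\ell.
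\end{equation}
For $s>0$ we have $\E(s\epsilon_0-x)_+=s\Pi(x/s)$. If $x\in J$, then $x$ and $x/\rho$ lie in $[x_0,x_1]$. So \eqref{eq:Pi} yields
\[
\Pi(x)=\Pi_0(x),\qquad \rho\,\Pi(x/\rho)=\rho^\alpha\Pi_0(x),\qquad K^{-k}\Pi(K^kx)=K^{-k\alpha}\Pi_0(x)+a_kb_k(x).
\]
By \eqref{eq:balance}, the Pareto terms cancel in the response, leaving $D_kw_x=\theta_ka_kb_k(x)$. That is,
\begin{equation}\label{eq:response}
Dw_x=\tau_\ell B_\ell(x),\qquad Du_x=-\tau_\ell B_\ell'(x),\qquad x\in J.
\end{equation}
The moments do not cancel, because $r<\alpha$:
\[
\frac{D_kh_r}{\E|\epsilon_0|^r}=\theta_kK^{-kr}+(1-\theta_k)\rho^r-1\ \xrightarrow[k\to\infty]{}\ \rho^{r-\alpha}-1<0.
\]
Hence, for every $r\le R$, the direction of $Dh_r$ tends to $d=-(1,1,1)/\sqrt3$ as $\ell\to\infty$.

\step{Step 4: Approximation}
If $(v,e)$ is admissible on $I$, then $(v\circ F,e\circ F)$ is admissible on $J$. Let $B$ be given by Lemma~\ref{lem:curve} for this pair, the direction $d$ and the accuracy $\eta/4$. Choose $\ell$ large, with $B_\ell$ close to $B$ in $C^1(J,\R^3)$. By \eqref{eq:response}, the two cosines in Proposition~\ref{prop:episodes} are then defined and within $\eta/4$ of $v$ and $e$, for every $r\le R$. For large $L$, the process $X^L$ is thus $r$-regular for all $r\le R$ and satisfies the inequality in (c).

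\step{Step 5: The conditions on the model}
We have $\log\sigma_t^2=\sum_i2\gamma_i(\epsilon_{t-i})$, with $\gamma_i$ smooth and bounded. Adding constants makes these functions non-negative. This multiplies $X^L$ by a positive constant and leaves its curves unchanged. So the process has the form \eqref{eq:model}, and (H1) holds.

For (H2), put $\gamma_k=0$ for $k\notin\{2,\dots,L+1\}$, and condition on all innovations other than $\epsilon_0$ and $\epsilon_k$. Then $\sigma_0$ is fixed, and $\sigma_k=A\exp\gamma_k(\epsilon_0)$ with $A$ fixed. Therefore
\[
\Prob(X_0\le x,\,X_k\le y)=\E\int_{-\infty}^{x/\sigma_0}F\big(yA^{-1}\exp(-\gamma_k(z))\big)f(z)\,dz.
\]
Here $\sigma_0$ and $A$ stay in a compact subset of $(0,\infty)$ that does not depend on $k$. The functions $F$ and $\gamma_k$ are smooth, the $\gamma_k$ have compact support, and only finitely many of them are non-zero. Differentiating twice gives (H2).
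\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
We keep $F,q_0,J,B_\ell,d$ and the constants of the previous proof, but $\epsilon_t$ now has the given standard law $F_\epsilon$. We move the law $F$ into the volatility and raise the volatility to a high power. The current innovation then affects exceedances almost only through its sign.

\step{Step 1: Choice of the model}
The pair $(-v,-v)$ is admissible. By \eqref{eq:balance}, the direction of $d_\ell=(1-\theta_k)_{3\ell-2\le k\le3\ell}$ tends to $-d$. By Lemma~\ref{lem:curve}, we can therefore fix $\ell$ such that $B_\ell'\ne0$ on $J$ and
\begin{equation}\label{eq:target}
|\cos(-B_\ell'(q_0(p)),d_\ell)-v(p)|<\eta/2,\qquad p\in I.
\end{equation}
Let $\mathcal S$ consist of $1$, $\rho$ and the three numbers $K^{-k}$. Choose $M$ such that $x/s\in(1/M,M)$ for all $x\in[x_0,x_1]$ and $s\in\mathcal S$. Let $Y(y)$ be $|F^{-1}(F_\epsilon(y))|$, truncated to $[1/M,M]$. For $W>0$, use \eqref{eq:episodes} with $G(y,s)=Y(y)^W\exp(s)$ and the measures \eqref{eq:nu} dilated by the factor $W$. Then
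\[
\log\sigma_t^2=2W\log Y(\epsilon_{t-1})+2S_t.
\]
After rescaling, this is a process \eqref{eq:model} satisfying (H1). Denote its response by $D^W$ and its baseline quantile function by $q_W$.

\step{Step 2: The limit $W\to\infty$}
For $s\in\mathcal S$ and $x\in[x_0,x_1]$,
\[
\Prob\big(s^WY(\epsilon_{-1})^W\epsilon_0>x^W\big)=\tfrac12\Prob\big(sY(\epsilon_{-1})|\epsilon_0|^{1/W}>x\big)\to1-F(x/s).
\]
The convergence is uniform in $x$, since the functions are monotone and the limit is continuous. The case $s=1$ gives $q_W^{1/W}\to q_0$ uniformly on $I$. Together with the other values of $s$ and \eqref{eq:response}, this gives
\[
D^Wu_{q_W(p)}\to-\tau_\ell B_\ell'(q_0(p))\qquad\text{uniformly on }I.
\]
Finally, $D^Wh_r$ is a positive multiple of $\big(\theta_kK^{-krW}+(1-\theta_k)\rho^{rW}-1\big)_k$, whose direction tends to that of $d_\ell$. Choose $W$ large and then $L$ large. Proposition~\ref{prop:episodes} and \eqref{eq:target} complete the proof.
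\end{proof}

\subsection{Proofs of Subsection~\ref{ssec:gauss}}

Here $\epsilon_0$ is standard normal, $J=\Phi^{-1}(I)\subset(0,\infty)$, and $\Pi_s(x)=\E(s\epsilon_0-x)_+$ for $s>0$.

\begin{lemma}\label{lem:dense}
The vectors $(\Pi_s;1,s,\dots,s^R)$, $s\in[1-\beta,1+\beta]$, span a dense subspace of $C^1(J)\times\R^{R+1}$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal L(\Pi_s)+\sum_{r=0}^R\lambda_rs^r=0$ on $[1-\beta,1+\beta]$, where $\mathcal L$ is a continuous linear functional on $C^1(J)$. By the Hahn--Banach theorem, it suffices to show that $\mathcal L$ and all the $\lambda_r$ vanish.

We have $\Pi_s(x)=s\Pi_1(x/s)$, and $\Pi_1$ is entire. So $s\mapsto\Pi_s\in C^1(J)$ is real-analytic on $(0,\infty)$, and the identity holds for all $s>0$. As $s\downarrow0$, the Gaussian tail gives $\|\Pi_s\|_{C^1(J)}=o(s^R)$. Hence all the $\lambda_r$ vanish. Since $\partial_s\Pi_s(x)=\Phi'(x/s)$, the functional $\mathcal L$ annihilates $x\mapsto\exp(-tx^2)$ for every $t>0$. Differentiating in $t$ and letting $t\downarrow0$, we see that it annihilates all polynomials in $x^2$. These are dense in $C^1(J)$, because $J\subset(0,\infty)$.
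\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We first show that the responses can be prescribed approximately, up to a common positive factor.

\step{Step 1: Prescribing the responses}
Let $B\in C^1(J,\R^m)$ and $d_1,\dots,d_R\in\R^m$ be given. By Lemma~\ref{lem:dense}, there are finitely supported signed measures $\mu_1,\dots,\mu_m$ on $[1-\beta,1+\beta]$ such that
\[
\Big(\int\Pi_s\,\mu_j(ds)\Big)_j\quad\text{and}\quad\Big(\E|\epsilon_0|^r\int s^r\mu_j(ds)\Big)_j
\]
are as close as we wish to $B$, in $C^1$, and to $d_r$, respectively, while the total masses are as small as we wish. Subtracting small multiples of $\delta_1$ makes the total masses exactly zero.

Let $\pi$ be uniform on the union of the supports, and put $\pi_\tau=(1-\tau)\delta_1+\tau\pi$ for $\tau\in(0,1)$. For a small enough $\tau'>0$, depending on $\tau$, each $\pi_\tau+\tau'\mu_j$ is a probability measure. Using quantile transforms, choose $G$ so that $G(\epsilon_0,0)$ has law $\pi_\tau$ and $G(\epsilon_0,j)$ has law $\pi_\tau+\tau'\mu_j$, $j=1,\dots,m$. Put $G(\cdot,s)=1$ for all other $s$, and $\nu_j=\delta_j$. The processes \eqref{eq:episodes} then belong to $\mathcal G_\beta$, and
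\[
D_j\varphi=\tau'\int\E\varphi(s\epsilon_0)\,\mu_j(ds).
\]
The operator $D/\tau'$ does not depend on $\tau$, and the baseline quantiles tend to $\Phi^{-1}$ uniformly on $I$ as $\tau\to0$. Now take $\tau$ small and then $L$ large. If $d_r\ne0$ and $B'$ is nowhere zero, Proposition~\ref{prop:episodes} shows that $v_{X^L,r}$ approximates $\cos(-B',d_r)\circ\Phi^{-1}$ uniformly. If $B$ is also nowhere zero, then $e_{X^L,r}$ approximates $\cos(B,d_r)\circ\Phi^{-1}$.

Part (i) follows by taking $B$ from Lemma~\ref{lem:curve}, applied to $(v\circ\Phi,e\circ\Phi)$, and $d_1=\dots=d_R=d$.

\step{Step 2: Sufficiency in (ii)}
Condition \eqref{eq:ellipsoid} implies that $\mathbf v(p)=\Sigma^{1/2}\xi(p)$ with $|\xi(p)|\le1$, where $\xi(p)$ is the image of $\mathbf v(p)$ under the pseudo-inverse of $\Sigma^{1/2}$. In particular, $\xi$ is continuous. In $\R^{R+1}$, let $d_r$ be the $r$-th column of $\Sigma^{1/2}$ followed by a zero, and let $V=(\xi,\sqrt{1-|\xi|^2})$. These are unit vectors, and $V\cdot d_r$ is the $r$-th coordinate of $\mathbf v$. Apply Step 1 with $B$ a primitive of $-V\circ\Phi$.

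\step{Step 3: Necessity in (ii)}
Fix a process $X$ for which the curves are defined. For large $n$, let $\Sigma_n$ be the correlation matrix of $T_nh_1,\dots,T_nh_R$. Let $\mathbf v_n(p)$ be the vector of their correlations with $T_nu_{q_X(p)}$. The matrix $\Sigma_n-\mathbf v_n(p)\mathbf v_n(p)^T$ is a Schur complement in a correlation matrix, so it is positive semidefinite. The set of correlation matrices is compact, and $\Sigma_n$ does not depend on $p$. Passing to a subsequence gives \eqref{eq:ellipsoid} for the curves of $X$. The same compactness shows that \eqref{eq:ellipsoid} is preserved under uniform limits.
\end{proof}

\end{document}
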